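# Learning Reversible Context-Free Grammars from One Parse per Sentence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakakibara's algorithm RC identifies a reversible context-free grammar in the limit if it is shown every unlabelled parse tree of every sentence. We determine what remains possible when only one tree is shown for each sentence. If that tree is chosen arbitrarily, no learner can always identify even the language, already for grammars with at most two trees per sentence.

Suppose instead that the choices are independent, and that each tree of a sentence of length n has probability Ω(p(n)), where p is nonincreasing. We prove three exact thresholds for success with probability one on all reversible grammars and all such teachers. The set of trees can be identified up to finitely many exceptions iff ∑ p(n) = ∞. RC converges iff ∑ n²p(n)² = ∞. The language can be identified iff ∑ n p(n) = ∞. The first and third thresholds are attained by RC and cannot be improved by any learner. When the tree is chosen uniformly, ambiguity o(n³) suffices for identifying the language, and ambiguity O(n³) does not.

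## 1 Introduction

We study the learning of a context-free grammar from a corpus in which each sentence carries a single bracketing. Sakakibara [Sak] showed that reversible grammars can be learned efficiently from positive examples of *skeletons*, which are parse trees with their internal labels erased. His convergence theorem assumes that every skeleton eventually appears. For an ambiguous grammar this asks a good deal. Take the reversible grammar

  S → S + S | v.

The teacher has to present both ways of grouping v + v + v, all five ways of grouping v + v + v + v, and so on. A person annotating a corpus normally records one analysis and moves to the next sentence. All the sentences then appear, but most skeletons may never do so.

We ask how far the theorem extends to such data. As in Gold's model [Gol67], the sentences come in an arbitrary order. The answer has three parts.

(1) *An arbitrary choice of parse is not enough.* For an unambiguous grammar, one skeleton per sentence is a complete presentation. With two skeletons per sentence, no learner can always identify even the language.

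(2) *A random choice is enough exactly when a series diverges.* Let the teacher choose independently for different sentences, giving each skeleton of a sentence of length n probability Ω(p(n)), with p nonincreasing. The middle column below gives the necessary and sufficient condition for success with probability one on all reversible grammars and all such teachers. The last column concerns the teacher who chooses uniformly.

| Goal | Condition on p | Ambiguity under uniform choice |
|---|---|---|
| Identify the skeletons, up to finitely many | ∑ p(n) = ∞ | o(n²) suffices, O(n²) does not |
| RC converges | ∑ n²p(n)² = ∞ | o(n²) suffices, O(n²) does not |
| Identify the language | ∑ n p(n) = ∞ | o(n³) suffices, O(n³) does not |

(3) *No other learner has a better threshold.* The positive results are achieved by RC, which needs no knowledge of p. If the first or third series converges, then every learner, even a randomized and noncomputable one, has arbitrarily small probability of reaching the corresponding goal on suitable targets.

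The last row is the main result. In its range RC can miss infinitely many skeletons and revise its grammar forever, yet its language stabilizes at the right one. We show that if infinitely many sentences were still missing at a suitable stage, their lengths would contain an arithmetic progression. The skeletons supplied for those very sentences would then force RC to generalize further.

## 2 Preliminaries

Grammars are context-free, ε-free and without useless nonterminals. Chain productions are allowed. A grammar is *invertible* if no two productions have the same right-hand side. It is *reset-free* if productions A → αBβ and A → αCβ, with B and C nonterminals, force B = C. It is *reversible* if it has both properties.

A *skeleton* is a finite ordered tree with at least one internal node. Its leaves are terminals and its internal nodes all carry the symbol σ. We write K(G) for the set of skeletons of the parse trees of G from the start symbol. The *length* |t| of a skeleton is the length of its yield. The *ambiguity* of G is the function giving the largest number of skeletons of a sentence of length at most n. In an invertible grammar the nonterminal labels of a skeleton are determined from the leaves upward, so we may speak of the labels of a skeleton.

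A *context* c is a tree of the same kind with one hole, possibly the hole alone. Its *spine* is the path from the root to the hole, and |c| counts its terminal leaves. We write c[s] for the result of filling the hole with a skeleton or context s.

We use the following known results.

**The algorithm RC** ([Sak, Theorems 2 and 3]; see also [Sak92]). From a finite nonempty set F of skeletons, RC computes in polynomial time a reversible grammar RC(F). Its skeleton set ⟨F⟩ contains F, and ⟨F⟩ ⊆ K(G) for every reversible G with F ⊆ K(G).

In particular ⟨F⟩ is monotone in F. For infinite T, let ⟨T⟩ be the union of ⟨F⟩ over the finite nonempty F ⊆ T. The learner RC∞ outputs RC of the sample seen so far.

**Semilinear sets** ([Par66], [GS66], [ES69]). The semilinear subsets of ℕᵐ are those definable in Presburger arithmetic. Each is a finite union of linear sets with linearly independent periods.

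A *power expression* is a function f(x) = u₀v₁^{y₁}u₁ ⋯ v_l^{y_l}u_l, where the uᵢ and vᵢ are fixed words and each yᵢ is one of the coordinates of x. If L is context-free, then {x : f(x) ∈ L} and its complement are semilinear. For independent exponents this follows from Parikh's theorem, after an inverse homomorphism and an intersection with a regular language. Equating exponents preserves definability.

**Divergence of random series** ([Wil91, Chapter 12]). Let events E_k be adapted to a filtration (ℱ_k). Lévy's extension of the Borel–Cantelli lemma says that, almost surely, ∑ Pr(E_k | ℱ_{k−1}) = ∞ implies that infinitely many E_k occur. Also, a sum of independent, uniformly bounded, nonnegative random variables diverges almost surely if its expectation is infinite.

We also use an elementary fact without further mention. If f ≥ 0 is nonincreasing, k ≥ 0 and ∑ nᵏf(n) = ∞, then ∑ⱼ jᵏf(a + bj) = ∞ for all integers a ≥ 0 and b ≥ 1.

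## 3 Identification from a Treebank

A *teacher* for G assigns to each w ∈ L(G) a random skeleton τ(w) ∈ K(G) with yield w, independently for different w. The *treebank* is T = {τ(w) : w ∈ L(G)}. A *text* is an enumeration w₁, w₂, … of L(G), and the learner receives τ(w₁), τ(w₂), …. A learner may be randomized and need not be computable.

The learner *identifies the language* if all but finitely many of its conjectures generate L(G). It *nearly identifies the structure* if all but finitely many of its conjectures have skeleton sets differing finitely from K(G). Finite differences have to be allowed: if G has one sentence and two skeletons, the data could equally come from a grammar with one skeleton. The learner *converges* if its conjectures are eventually all isomorphic.

Our positive results hold for all texts simultaneously, so the order may depend on the teacher's choices. Our negative results hold on texts that are fixed in advance and have no repetitions. It would therefore not help to draw a fresh parse whenever a sentence recurs.

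## 4 Conditions for Inference

Let p be a positive nonincreasing function on the positive integers. A teacher is *p-fair* if there is a constant γ > 0 such that

  Pr(t ∈ T) ≥ γ p(|t|) for every t ∈ K(G).

The *uniform teacher* chooses uniformly among the skeletons of each sentence, assumed finite in number.

**Condition-1.** ∑ p(n) = ∞.

**Condition-2.** ∑ n²p(n)² = ∞.

**Condition-3.** ∑ n p(n) = ∞.

Each condition implies the next, the first implication being Cauchy–Schwarz. For p(n) = n^{−α} they say α ≤ 1, α ≤ 3/2 and α ≤ 2 respectively. We put

  q(n) = ∑_{j≥n} p(j),

so that ∑ q(n) = ∑ n p(n).

## 5 Reversible Context-Free Grammars

This section contains no probability. Fix a reversible grammar G in which each sentence has finitely many skeletons. Let T ⊆ K(G) be nonempty and put M = ⟨T⟩.

For a set X of skeletons, write s ∼_X s′ if c[s] ∈ X ⇔ c[s′] ∈ X for every context c. This equivalence is preserved by insertion into a context. We abbreviate ∼_M to ∼.

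**Proposition 1.** *If c[s] and c[s′] belong to M for some context c, then s ∼ s′.*

*Proof.* First let M be the skeleton set of a reversible grammar. Invertibility determines the labels of c off its spine. Starting from the start symbol, reset-freeness then determines the labels down the spine. Hence s and s′ have the same root label and are interchangeable.

In general, if c′[s] ∈ M, then c[s], c[s′] and c′[s] lie in one set ⟨F⟩ with F ⊆ T finite. So c′[s′] ∈ ⟨F⟩ ⊆ M. The converse is symmetric. ∎

The same argument shows that the nonterminals of a reversible grammar H correspond to the ∼_{K(H)}-classes of subskeletons of K(H). Thus K(H) determines H up to isomorphism. Consequently RC∞ converges on every enumeration of T if T ⊆ ⟨F⟩ for some finite F ⊆ T.

Call Y ⊆ M *finitely covered* if Y ⊆ ⟨F⟩ for some finite F ⊆ T. A finite union of finitely covered sets is finitely covered.

**Proposition 2.** *If the subskeletons of the members of Y ⊆ M fall into finitely many ∼-classes, then Y is finitely covered.*

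*In particular, let W be a set of nonterminals, and let Y consist of all members of K(G) having a label in W. If Y ⊆ M, then Y is finitely covered.*

*Proof.* For each of these classes Q, choose a representative s_Q and a context c_Q with c_Q[s_Q] ∈ M. Consider the members of M of the forms

  s_Q,  c_Q[s_Q],  c_Q[σ(z₁, …, z_r)],

where each zᵢ is a terminal or a representative. There are finitely many, since M ⊆ K(G) bounds r. So they lie in M′ = ⟨F⟩ for some finite F ⊆ T.

We show by induction that each subskeleton s of a member of Y, of class Q, satisfies s ∼_{M′} s_Q. Replace each child of the root of s that is not a leaf by its representative, obtaining s*. Then s* ∼ s, and s* ∼_{M′} s by induction. The first relation gives c_Q[s*] ∈ M, so c_Q[s*] ∈ M′. Proposition 1 applied to M′ gives s* ∼_{M′} s_Q, as required. Finally, if s ∈ Y, then s_Q ∈ M, hence s_Q ∈ M′, and hence s ∈ M′.

For the second assertion, classify the subskeletons by their root label and by whether they contain a label in W. Two of the same kind share a context in Y, so Proposition 1 makes them equivalent. ∎

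A *loop at A* is the context obtained from a derivation A ⇒⁺ uAv. Every loop has positive length, since sentences have finitely many skeletons. A loop is *primitive* if A occurs on its spine only at the root and the hole. By invertibility, every loop factors uniquely into primitive loops.

Call A *rich* if it has at least two primitive loops. Call a skeleton *plain* if none of its labels is rich.

A *scheme for A* is an expression of one of the following forms, in which no variable occurs twice.

- σ(e₁, …, e_r), where A → X₁⋯X_r is a production, and eᵢ is Xᵢ if Xᵢ is a terminal and a scheme for Xᵢ otherwise.
- πˣ[e], where π is a loop at A, x is a variable and e is a scheme for A.

A scheme e with m variables has a value e(x) at each x ∈ ℕᵐ. The yield of e(x) is a power expression. Its length is an affine function of x in which every variable has a positive coefficient. The scheme is *injective* if different x give different skeletons.

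**Proposition 3.** *The plain skeletons with a given root label are exactly the values of finitely many injective schemes. Reset-freeness is not needed here.*

*Proof.* Let V be a set of nonterminals that are not rich. By induction on |V|, we prove the assertion for the skeletons with root label A ∈ V and all labels in V.

Those in which A occurs only at the root are described by finitely many injective schemes e = σ(e₁, …, e_r), by the hypothesis for V∖{A}. If A has no loop with all labels in V, we are done.

Otherwise A has a unique primitive loop π, and its labels lie in V. Cutting a skeleton at a lowest occurrence of A shows that the schemes πˣ[e] give exactly the required skeletons. The label A does not occur off the spine of π, since inserting π there would produce a second primitive loop. So a value of πˣ[e] has exactly x + 1 nodes labelled A. This determines x, and then the remaining variables. ∎

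Fix such schemes for the plain members of K(G), and let e be one of them. Number its variables x₁, …, x_m from the inside out. Then xᵢ occurs in a subexpression πᵢ^{xᵢ}[sᵢ(x)], where sᵢ involves only variables of smaller index.

A *cell of level i* is a set

  C = {x ∈ ℕᵐ : xⱼ ≡ rⱼ (mod gⱼ) for 1 ≤ j ≤ i},

taken together with the number i. For i < m, a *collision* in C is a pair of distinct points x, x′ ∈ C that differ only in coordinate i + 1 and satisfy e(x), e(x′) ∈ T. A cell of level less than m with no collision is *free*.

**Proposition 4.** *The set ℕᵐ can be partitioned into finitely many cells C such that, for each of them, C is free or T ∩ e(C) is finitely covered.*

*Proof.* Call a cell of level i *settled* if

  sⱼ(x) ∼ πⱼ^{gⱼ}[sⱼ(x)] for all j ≤ i and x ∈ C.

In such a cell, changing xⱼ by gⱼ, for j ≤ i, changes the class of no subexpression. So if i < m, the class of s_{i+1}(x) is constant on C.

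Suppose a settled cell has a collision whose coordinates differ by g. Then s_{i+1}(x) and π_{i+1}^g[s_{i+1}(x)] share a context in M at that point. They are equivalent by Proposition 1, and so the same equivalence holds throughout C. Splitting C according to x_{i+1} mod g gives g settled cells of level i + 1.

The cell of level 0 is settled. By repeated splitting we reach a finite partition into free cells and settled cells of level m.

Let C be settled of level m. A subskeleton of e(x), for x ∈ C, is of one of three kinds:

- the value of a subexpression, whose class is independent of x;
- one of the finitely many subskeletons off the spine of some πⱼ;
- ρ[πⱼʸ[sⱼ(x)]] for a lower part ρ of some πⱼ, whose class depends only on j, ρ and y mod gⱼ.

Hence only finitely many classes occur, and Proposition 2 applies to T ∩ e(C). ∎

The last proposition is needed only for the uniform teacher.

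**Proposition 5.** *Let d ≥ 0 be an integer, and let G have ambiguity o(n^{d+1}). Then a sentence of length n that has a plain skeleton has O(nᵈ) skeletons in all.*

*Proof.* By Proposition 3 these sentences lie in a regular language B of the form z₁\*⋯z_l\*. Refine each nonterminal by the image of its yield in a finite monoid recognizing B, and discard useless symbols. This gives an invertible grammar, with several start symbols, for the members of K(G) whose yields are in B.

There are polynomially many such skeletons of length at most n. A rich nonterminal in the refined grammar would give 2ʰ contexts with O(h) nodes. Since a tree has only as many possible holes as nodes, it would give at least 2ʰ/O(h) skeletons of length O(h). So the refined grammar has no rich nonterminal, and its skeletons are the values of finitely many injective schemes.

For two of these schemes e and e′, the set of pairs (x, x′) with equal yields is semilinear. To see this, apply the fact on power expressions to the context-free language {w#wᴿ}. Consider one of its linear components with independent periods,

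  {(x₀ + Pz, x₀′ + P′z) : z ∈ ℕʰ},

and put δ = dim ker P. If |e(x)| ≤ n, then every coordinate of z is at most n. So the component has O(n^δ) points above x.

Conversely, adding small integer vectors of ker P to z = (j, …, j) gives Ω(j^δ) distinct x′ above a single x with |e(x)| = O(j). They give distinct skeletons of one sentence, so δ ≤ d. Summing over the finitely many components and schemes proves the claim. ∎

## 6 Learning Algorithm

Besides RC∞ we use a variant that changes its output only when a sentence forces it to.

**Algorithm LRC**

*Input:* skeletons t₁, t₂, ….

*Output:* reversible grammars G₁, G₂, ….

*Procedure:* Put G₁ = RC({t₁}). For n > 1, put Gₙ = Gₙ₋₁ if Gₙ₋₁ generates the yield of tₙ. Otherwise put Gₙ = RC({t₁, …, tₙ}).

Each step takes time polynomial in the data seen so far. Skeletons that cause no change are still kept for later use.

Now let T be the random treebank of a teacher for G. We isolate the two properties of the teacher that the analysis needs.

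- **(H1)** For infinitely many n, every t ∈ K(G) with |t| ≤ n has Pr(t ∈ T) ≥ n⁻⁴.
- **(H2)** For some γ > 0, every plain t ∈ K(G) has Pr(t ∈ T) ≥ γ p(|t|).

Under Condition-3 we have p(n) ≥ n⁻³ infinitely often, so a p-fair teacher has both properties. Property (H1) implies that each sentence has finitely many skeletons, so Section 5 applies.

**Lemma 6.** *Under (H1), almost surely the members of K(G) that are not plain all lie in M and form a finitely covered set.*

*Proof.* By countability and Proposition 2, it suffices to show that each such skeleton t is in M almost surely. For any set Z of skeletons, independence gives

  Pr(Z ∩ T = ∅) = ∏_w (1 − Pr(τ(w) ∈ Z)) ≤ exp(−∑_{z∈Z} Pr(z ∈ T)).  (1)

Write t = c[s], where the root label of s has distinct primitive loops π and π′. The two blocks π[π′] and π′[π] have the same length μ. Take a large n as in (H1), and put h = ⌊(n − |t|)/(4μ)⌋. Composing 2h blocks gives 4ʰ distinct loops, each of length 2hμ. Divide them into 2ʰ groups of size 2ʰ.

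As α ranges over one group, c[α[s]] takes at least 2ʰ/O(n) values, because each value has O(n) nodes. By (1), the probability that none of them is in T is at most

  θₙ = exp(−2ʰ/O(n⁵)).

So, except with probability 2ʰθₙ, we obtain 2ʰ distinct loops αᵢ with c[αᵢ[s]] ∈ T.

This step examined only sentences of length |t| + 2hμ. The skeletons c[α₁[αᵢ[s]]] have the larger length |t| + 4hμ ≤ n, and they take at least 2ʰ/O(n) values. Conditionally on the first step, one of them is in T except with probability θₙ.

For that i, the skeletons s and αᵢ[s] share the context c[α₁] in M, so s ∼ αᵢ[s]. Since c[αᵢ[s]] ∈ M, we get t ∈ M. The failure probability (2ʰ + 1)θₙ tends to 0 as n grows. ∎

Let λ ≥ 1 bound the lengths of the loops in the fixed schemes.

**Lemma 7.** *Assume (H1), (H2) and ∑ p(n) < ∞. Almost surely, every free cell C of each fixed scheme e satisfies*

  ∑_{t ∈ T∩e(C)} q(|t| + λ) < ∞.

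*Proof.* There are countably many cells, so fix one, of level i < m. Say that e(x′) is *threatened* if x′ is obtained by increasing coordinate i + 1 of some x ∈ C with e(x) ∈ T.

Reveal the teacher's choices in order of sentence length. Whether a skeleton is threatened depends only on the choices for strictly shorter sentences. Let E_k be the event that the kth choice is threatened. Each E_k produces a collision in C. By Lévy's lemma and (H2), almost surely on the event that C is free,

  ∑_{t′ threatened} p(|t′|) < ∞.

If C is free, different members of T ∩ e(C) lie on different lines in direction i + 1. Since e is injective, they threaten disjoint sets of skeletons. The contribution of a member t to the last sum is at least

  ∑_{j≥1} p(|t| + jλ) ≥ q(|t| + λ)/λ. ∎

**Theorem 8.** *Let G be reversible and let the teacher be p-fair. With probability one, the following hold for every text.*

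1. *Under Condition-1, RC∞ converges to a grammar G′ with T ⊆ K(G′) ⊆ K(G) and K(G)∖K(G′) finite.*
2. *Under Condition-2, RC∞ converges to a grammar G′ with T ⊆ K(G′) ⊆ K(G).*
3. *Under Condition-3, RC∞ identifies the language, and LRC converges to a grammar for L(G).*

*The same conclusions hold if p-fairness is replaced by (H1) and (H2).*

*Proof.* **Part 1.** Let Y consist of the members of K(G) having a label at which there is a loop. The other members have bounded height, so K(G)∖Y is finite.

Let t = c[s] ∈ Y, with a loop π at the root label of s, and put tⱼ = c[πʲ[s]]. We claim that almost surely, for every g ≥ 1, infinitely many multiples j of g have tⱼ ∈ M. If t₁ is not plain, this follows from Lemma 6. Otherwise every tⱼ is plain. The tⱼ have distinct lengths, so the events tⱼ ∈ T are independent, and the claim follows from (H2) and Condition-1.

Choose j < j′ with tⱼ, t_{j′} ∈ M, and put g = j′ − j. Proposition 1 gives s ∼ πᵍ[s]. Some multiple j″ of g has t_{j″} ∈ M, and therefore t ∈ M.

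Thus Y ⊆ M almost surely, and Y is finitely covered by Proposition 2. Adding the finite set T∖Y gives a finite F ⊆ T with Y ∪ T ⊆ ⟨F⟩. This proves Part 1.

For the other parts we may assume ∑ p(n) < ∞, since otherwise Part 1 already supplies a finite F ⊆ T with T ⊆ ⟨F⟩. By Lemma 6 and Proposition 4, almost surely there is a finite F ⊆ T such that

  T∖⟨F⟩ lies in a finite union of sets e(C) with C free.  (2)

**Part 2.** Let C be a cell of level less than m in a scheme with m ≥ 2 variables. For some r and g it contains all points r + g(k₁, k₂, 0, …, 0). There is an integer D such that, for k ≥ 1, the k + 1 points with k₁ + k₂ = k satisfy |e(x)| + λ ≤ Dk. Also q(Dk) ≥ Dk·p(2Dk). Hence

  E[ ∑_{t ∈ T∩e(C)} q(|t| + λ) ] ≥ γ ∑_k k p(Dk) q(Dk) ≥ γD ∑_k k² p(2Dk)² = ∞.

Grouped by sentences, the sum on the left has independent, uniformly bounded terms. So it diverges almost surely, and by Lemma 7 almost surely no such cell is free.

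When m = 1, a free cell contributes at most one member of T. When m = 0 there are no free cells. So T∖⟨F⟩ is finite by (2), and adding it to F proves Part 2.

**Part 3.** Put X = L(G)∖L(RC(F)). Each w ∈ X has τ(w) ∈ T∖⟨F⟩. By (2) and Lemma 7,

  ∑_{w∈X} q(|w| + λ) < ∞.  (3)

Suppose X is infinite. Then for one of the schemes e, the set

  {x : the yield of e(x) is not in L(RC(F))}

is infinite. This set is semilinear, so it contains a ray {x + jz : j ≥ 0} with z ≠ 0. The yields along the ray belong to X, and their lengths form a strictly increasing arithmetic progression. Since q is nonincreasing and ∑ q(n) = ∞, this contradicts (3).

So X is finite. Add τ(w) to F for each w ∈ X. Every finite F′ with F ⊆ F′ ⊆ T now has L(RC(F′)) = L(G), and so RC∞ identifies the language.

Each conjecture of LRC generates all the sentences seen so far and only sentences of L(G). An incorrect conjecture is therefore eventually replaced. Any replacement made after F has appeared is correct, and a correct conjecture is never replaced. ∎

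**Theorem 9.** *Let G be reversible and let the teacher be uniform. If G has ambiguity o(n²), the conclusion of Theorem 8(1) holds almost surely. If G has ambiguity o(n³), the conclusion of Theorem 8(3) holds almost surely.*

*Proof.* Property (H1) is immediate. Proposition 5 gives (H2) with p(n) = 1/n in the first case and p(n) = 1/n² in the second. ∎

## 7 Lower Bounds

None of these hypotheses can be weakened.

**Theorem 10.** *Let ε > 0. Here a target means a reversible grammar over {a, b} with at most two skeletons per sentence, together with a p-fair teacher.*

1. *If Condition-1 fails, then for every learner there are a target and a text without repetitions on which it nearly identifies the structure with probability less than ε.*
2. *If Condition-2 fails, then there is a target for which, with probability greater than 1 − ε, RC∞ converges on no text.*
3. *If Condition-3 fails, then for every learner there are a target and a text without repetitions on which it identifies the language with probability less than ε.*

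*The same three conclusions hold for the uniform teacher, with reversible grammars over {a, b} of ambiguity O(n²) in Parts 1 and 2, and O(n³) in Part 3.*

*Proof.* For d ≥ 0 let H_d be the following grammar.

  S → D_d
  D_h → aD_h b | U_h b | aV_h,  U_h → aU_h,  V_h → V_h b  (0 ≤ h ≤ d)
  D_h → D_{h−1},  U_h → U_{h−1},  V_h → V_{h−1}  (1 ≤ h ≤ d)
  U₀ → aa,  V₀ → bb

It generates the sentences aˣbʸ with x, y ≥ 1 and x ≠ y. Let H_d⁺ have the further production D₀ → ab, which adds the sentences with x = y. We call the skeletons of these grammars *basic*.

After its first step, a derivation of aˣbʸ consists of max(x, y) forced steps that write terminals and d chain steps placed anywhere before the last of them. So the number of basic skeletons of aˣbʸ is

  N_d(x, y) = binom(max(x, y) + d − 1, d) = Θ((x + y)ᵈ).

For a modulus g we add the counters

  A₁ → a,  A_{r+1} → aA_r,  B₁ → b,  B_{r+1} → bB_r  (r ∈ ℤ/gℤ).

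We also add either S → A₀b, or the productions S → A_rB_r for r in a nonempty set R ⊆ ℤ/gℤ. Useless symbols are dropped. We call the new skeletons *extra*. A sentence has at most one extra skeleton.

These grammars are reversible. All right-hand sides are distinct. The only productions with a common left-hand side and the same pattern of terminals and nonterminal positions are the S → A_rB_r, and any two of those differ in both positions.

If aˣbʸ has skeletons of both kinds, our teacher chooses the extra one with probability η(x, y), and otherwise a uniformly random basic one. On other sentences it chooses uniformly. We treat two cases together.

- In the *fair case*, d = 0 and η(x, y) = p(x + y). Sentences with skeletons of both kinds will have length greater than g. We take g large enough that p(g) ≤ 1/2, so the teacher is p-fair.
- In the *uniform case*, η = 1/(1 + N_d). We take d = 2 in Parts 1 and 2, and d = 3 in Part 3.

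**Part 1.** Use H_d⁺ with S → A₀b, and call the skeleton set K_g. All these grammars have the same language, so we fix one text. The extra skeletons have yields aˣb with g dividing x. Hence any two of the sets K_g differ infinitely.

Let τ₀ be the teacher who always chooses a uniformly random basic skeleton. Under τ₀, the events that the learner nearly identifies K_g are disjoint for different g. Their probabilities therefore tend to 0. The actual teacher can be coupled to agree everywhere with τ₀ except with probability at most ∑_{x≥g} η(x, 1), which also tends to 0. A large g gives the result.

**Part 2.** Use H_d⁺ with S → A₀B₀. The extra skeletons correspond to the pairs (x, y) of positive multiples of g. We arrange that, with probability greater than 1 − ε, infinitely many pairs are chosen and no two chosen pairs agree in either coordinate.

In the uniform case ∑ η(x, y) = ∞, so infinitely many pairs are chosen almost surely. The sum of η along row x or column x is O(1/x). So the probability of an agreement is O(∑_{x≥g} x⁻²), which is less than ε for large g.

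In the fair case we use the inequality ∑ q(n)² ≤ 4 ∑ n²p(n)² of Hardy and Copson [HLP52, Theorem 331]. Choose g with ∑_{x≥g} q(x)² < ε/2. Choose an infinite set J of positive multiples of g with ∑_{x∈J} q(x) < ε/2, and raise η(x, x) to 1/2 for x ∈ J. The teacher remains p-fair, and infinitely many pairs are chosen almost surely. By the union bound over rows and columns, the probability of an agreement is at most

  ∑_{x≥g} q(x)² + ∑_{x∈J} q(x) < ε.

Suppose there is no agreement, and let F be a finite sample. Take H_d⁺ with long enough counters that do not wrap around, and with one production S → A_xB_y for each extra skeleton in F. This grammar is reversible, because no two of the pairs agree in a coordinate. Its skeleton set contains F, and therefore contains ⟨F⟩. So ⟨F⟩ has no extra skeletons besides those of F. Each of the infinitely many chosen pairs thus changes the skeleton set of the conjecture.

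**Part 3.** Use H_d with S → A_rB_r for r ∈ R. The language is

  L(g, R) = {aˣbʸ : x, y ≥ 1, x ≠ y} ∪ {aˣbˣ : x ≥ 1, x mod g ∈ R}.

Let τ₀ choose a uniformly random basic skeleton when x ≠ y, and the extra skeleton when x = y. The shape of the extra skeleton does not depend on g or R, so τ₀ is the same for all targets.

An extra skeleton with x ≠ y has |x − y| ≥ g. So the actual teacher can be coupled to agree with τ₀ except with probability at most ∑_{x+y>g} η(x, y). There are fewer than n pairs with x + y = n, so in both cases this is the tail of a convergent series. Choose g₀ so that it is at most ε/2 for g ≥ g₀.

Suppose a learner succeeds with probability at least ε for all g ≥ g₀, all nonempty R and all texts without repetitions. Under τ₀ it then succeeds with probability at least ε/2.

From now on, sequences of sentences have no repetitions. For a finite sequence u, let Λ(u) be the set of languages that the learner conjectures with probability greater than ε/4 after receiving u annotated by τ₀. Then |Λ(u)| < 4/ε. On each text for a target language L, all sufficiently long prefixes u have L ∈ Λ(u).

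Say that a sequence u of sentences of L *locks* L if L ∈ Λ(u′) for every extension u′ of u within L, including u itself. Every finite sequence in L extends to one that locks L. Otherwise we could alternately extend to a sequence u′ with L ∉ Λ(u′) and append the first unused sentence of L. This would give a text on which L is missing from Λ infinitely often.

Next, every finite subset Z of L(g, R) lies in a strictly smaller target language. Choose a finite nonempty set Φ of positive integers with residues in R, containing every x with aˣbˣ ∈ Z. Choose x* > max Φ with residue in R. Let g′ > x* be a multiple of g, and let R′ be the set of residues of Φ modulo g′. Then Z ⊆ L(g′, R′) ⊆ L(g, R), and the smaller language omits the sentence with x = y = x*.

Alternating these two steps gives target languages L₀ ⊋ L₁ ⊋ ⋯ and sequences u₀, u₁, …, each extending the previous one, such that uⱼ locks Lⱼ. For i ≤ j the sequence uⱼ extends uᵢ within Lᵢ. So Λ(uⱼ) contains L₀, …, Lⱼ. This is impossible once j ≥ 4/ε. ∎

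**Corollary 11.** *No learner identifies the language of every reversible grammar over {a, b} with at most two skeletons per sentence from every choice of one skeleton per sentence. A randomized learner cannot do so with any fixed positive probability.*

*Proof.* For d = 0 the teacher τ₀ in Part 3 is deterministic. The argument there excludes every fixed positive probability of success under τ₀. ∎

## 8 Concluding Remarks

A complete structural presentation can be replaced by one random parse per sentence, and Theorems 8–10 say exactly how small the probabilities of the parses may be. For identifying the language and for nearly identifying the structure, RC already has the best possible threshold. The thresholds concern the whole class of reversible grammars, so particular grammars of greater ambiguity may still be learned. We have not bounded the number of examples needed.

We close with related work. The closest is Sakakibara's [Sak, Sak92], which builds on Angluin's reversible automata [Ang82]. His guarantee applies once a characteristic sample has appeared, and a treebank need not contain one. Propositions 1 and 2 adapt the standard arguments of those papers. Kobayashi and Yokomori [KY97] studied how reversible learners approximate regular languages that are not reversible. A random treebank is in general not regular. We know of no earlier threshold for learning from one parse per sentence.

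Learning from texts with omissions was studied by Fulk and Jain [FJ96] and recently by Kleinberg and Wei [KW25]. In our setting no sentence is omitted, and the proof of Theorem 8(3) depends on this. Angluin [Ang88] obtained general positive results when the sentences themselves are random, whereas here only their annotation is random. Charikar, Kleinberg and Pabbaraju [CKP26] showed that annotations designed to help the learner make every countable class identifiable. Our annotations have to be parses in the given grammar.

Two of our techniques have earlier sources. The division into rich and other nonterminals is a tree form of the familiar dichotomy between polynomial and exponential growth of regular languages [SYZS92]. The locking argument is due to Blum and Blum [BB75]. Its use against a bounded list of conjectures follows ideas from probabilistic inference [Pit89] and list identification [CPT25].
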